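# A short proof that the rank-two Lovász program gives the stability number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burer, Monteiro and Zhang proved that the Lovász semidefinite program of a finite simple graph $G$, restricted to matrices of rank at most two, has optimal value $\alpha(G)$, and they described its global maximizers. We prove this theorem by adding perpendicular vectors in pairs and applying the Cauchy–Schwarz inequality once. We also give short proofs of their theorems on local maximizers, without Lagrange multipliers. Finally, we complete their necessary condition for a rank-two local maximizer to a necessary and sufficient one.

**Key words.** maximum stable set – Lovász theta number – rank constraint – local maximizer

## 1. Introduction

Throughout, $G=(V,E)$ is a simple graph on $V=\{1,\dots,n\}$, where $n\ge1$. A subset of $V$ is *stable* if it contains no edge, and $\alpha(G)$ is the largest size of such a subset. Lovász [3] bounded $\alpha(G)$ from above by

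$$\vartheta(G)=\max\{e^TXe:\ \operatorname{trace}(X)=1,\ X_{ij}=0\ \ \forall\,(i,j)\in E,\ X\succeq0\},\tag{1}$$

where $X$ is a real symmetric matrix and $e$ is the all-ones vector.

Burer, Monteiro and Zhang [1] showed that the value of (1) becomes exactly $\alpha(G)$ when $X$ is required to have rank at most two. Their main theorem [1, Theorem 4] also identifies the global maximizers, and it rests on an auxiliary problem attached to an induced bipartite subgraph of $G$. They obtain the value of that problem from a chain of five estimates. Its local maximizers are treated in their Appendix A, which uses three lemmas, multiplier conditions for several subproblems, a case analysis by dimension, and an explicit improving path.

Two other routes to the optimal value are available. First, the support of a rank-two feasible matrix induces a bipartite graph, and $\vartheta=\alpha$ for bipartite graphs by the sandwich theorem [2, 3] and Kőnig's theorem. Besides invoking those two theorems, this bounds the objective only by the stability number of the support, which can exceed the size of the stable set extracted in [1]. Second, Ray, Boddu, Bharti, Kwek and Cabello [4, Lemmas 3.5 and 3.6] treat a related rank-two program. They convert it to an eigenvalue problem for unit vectors in $\mathbb C^2$ and reduce to connected bipartite graphs. Their result concerns the value only.

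Our proof needs neither a matching theorem nor a change of formulation. Replacing two perpendicular vectors by their sum preserves both the total sum and the total squared length. Doing this until one vector remains for each vertex of a stable set reduces the rank-two bound to the inequality used in rank one. For local maximizers, we replace the appendix of [1] by two motions along circles.

Several ingredients come from earlier work. The auxiliary problem and the statements of Theorems 1–3, Lemmas 2–3 and Corollary 1 are from [1]. The argument with two perpendicular lines in Lemma 2 also appears in [4]. Adding vectors within cliques is a standard way to prove Lovász's clique-cover bound on $\vartheta$; here we apply it to pairs that need not be edges. The vector $w$ and its projections in Section 3.2 follow Lovász's use of a "handle" [3]. None of these works is needed to check the proofs below.

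Section 2 deals with rank one. Section 3.1 contains the whole proof of the main theorem and does not depend on Section 2. Section 3.2 treats local maximizers, and Section 3.3 supplies a characterization that is missing from [1]. Section 4 has closing remarks.

## 2. The rank-one problem

For $X=xx^T$, problem (1) reads

$$\max\{(e^Tx)^2:\ \|x\|=1,\ x_ix_j=0\ \ \forall\,(i,j)\in E\}.\tag{2}$$

A unit vector $x$ is feasible exactly when its support $S_x=\{i:x_i\ne0\}$ is stable. For nonempty $S\subseteq V$, let $x^S$ equal $|S|^{-1/2}$ on $S$ and $0$ elsewhere. By Cauchy–Schwarz, every unit vector satisfies

$$(e^Tx)^2\le|S_x|,\quad\text{with equality if and only if } x=\pm x^{S_x}.\tag{3}$$

We use the following fact for local maximizers in both ranks.

**Lemma 1.** *Let $M$ be a linear subspace of a Euclidean space, and let $0\ne q\in M$. If $z$ is a local maximizer of $y\mapsto q^Ty$ on the unit sphere of $M$ and $q^Tz\ge0$, then $z=q/\|q\|$.*

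*Proof.* Otherwise $z$ and $q$ are linearly independent. Turning $z$ slightly toward $q$, in the plane they span, then increases $q^Tz$. □

**Theorem 1** ([1, Theorems 1 and 2]). *Problem (2) has optimal value $\alpha(G)$. Its global maximizers are the points $\pm x^S$ with $S$ a maximum stable set. Its local maximizers are the points $\pm x^S$ with $S$ an inclusion-maximal stable set.*

*Proof.* The first two claims follow from (3). Let $x$ be a local maximizer, with its sign chosen so that $e^Tx\ge0$, and let $S\supseteq S_x$ be a maximal stable set. Every unit vector supported in $S$ is feasible. Lemma 1, applied to the space of vectors supported in $S$ and to $q=x^S$, gives $x=x^S$.

Conversely, let $S$ be a maximal stable set. The support of a feasible point near $\pm x^S$ contains $S$, and so equals $S$. By (3), the value of that point is at most $|S|$. □

## 3. The rank-two problem

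The positive semidefinite matrices of rank at most two are the Gram matrices of vectors $z^1,\dots,z^n\in\mathbb R^2$. Write $z=(z^1,\dots,z^n)\in\mathbb R^{2n}$, so that $\|z\|^2=\sum_i\|z^i\|^2$, and put $f(z)=\|\sum_i z^i\|^2$. The rank-two restriction of (1) is

$$\max\{f(z):\ \|z\|=1,\ z^i\perp z^j\ \ \forall\,(i,j)\in E\}.\tag{4}$$

We denote its feasible set by $\mathcal F$, and the support of $z$ by $B_z=\{i:z^i\neq0\}$.

### 3.1. Global maximizers

Following [1], call a nonempty set $B\subseteq V$ *bipartite for $G$* if the induced subgraph $G_B$ is bipartite. Let $(S_k,T_k)$, $k=1,\dots,p$, be the color classes of the connected components of $G_B$, named so that $|S_k|\ge|T_k|$. An isolated vertex has $T_k=\emptyset$.

The set $S=S_1\cup\dots\cup S_p$ is stable in $G$. We say that it is *induced by $B$*, or *by $z$* when $B=B_z$. Its size does not depend on how ties $|S_k|=|T_k|$ are broken. The auxiliary problem is

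$$(P_B)\qquad\max\{f(z):\ \|z\|=1,\ \ z^i=0\ \ \forall\, i\notin B,\ \ z^i\perp z^j\ \ \forall\,(i,j)\in S_k\times T_k,\ \forall\,k\}.$$

**Lemma 2.** *Every feasible point of $(P_B)$ lies in $\mathcal F$. Conversely, if $z\in\mathcal F$, then $B_z$ is bipartite for $G$ and $z$ is feasible for $(P_{B_z})$.*

*Proof.* Each edge either has an end outside $B$ or joins some $S_k$ to $T_k$. This gives the first claim.

Now let $z\in\mathcal F$. Take a component of $G_{B_z}$, and let $L$ be the line spanned by one of its vectors. Since we are in the plane, crossing an edge of the component takes us from a vector on $L$ to a vector on the line $L^\perp$, and vice versa. By connectivity, every vector of the component lies on exactly one of these two lines. The lines therefore define the two color classes, and vectors in different classes are perpendicular. □

**Lemma 3.** *The optimal value of $(P_B)$ is $|S|$, where $S$ is induced by $B$.*

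*Proof.* Let $z$ be feasible. Since $|T_k|\le|S_k|$, we can assign distinct partners in $S_k$ to the vertices of $T_k$. Partners need not be adjacent, but their vectors are perpendicular. For $i\in S$, put $y^i=z^i+z^j$ if $i$ is the partner of $j$, and $y^i=z^i$ if $i$ is nobody's partner. Then $\sum_{i\in S}y^i=\sum_{i\in V}z^i$, and $\sum_{i\in S}\|y^i\|^2=1$ by Pythagoras. By Cauchy–Schwarz,

$$f(z)=\Big\|\sum_{i\in S}y^i\Big\|^2\le|S|\sum_{i\in S}\|y^i\|^2=|S|.$$

The bound is attained by taking $z^i=(|S|^{-1/2},0)$ on $S$ and $z^i=0$ elsewhere. □

The main theorem follows at once.

**Theorem 2** ([1, Theorem 4]). *Problem (4) has optimal value $\alpha(G)$. A point $z\in\mathbb R^{2n}$ is a global maximizer exactly when $B_z$ is bipartite for $G$, $z$ is optimal for $(P_{B_z})$, and the stable sets induced by $z$ are maximum. For such a point, $f(z)$ equals the size of each of these sets.*

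*Proof.* If $z\in\mathcal F$ induces $S$, then Lemmas 2 and 3 give

$$f(z)\le|S|\le\alpha(G).\tag{5}$$

The same lemmas, with $B$ a maximum stable set, show that $\alpha(G)$ is attained. So the global maximizers are the points of $\mathcal F$ at which both inequalities in (5) are tight. The first is tight exactly when $z$ is optimal for $(P_{B_z})$, and the second exactly when $S$ is maximum. □

### 3.2. Local maximizers

Lemmas 2 and 3 contain parts (a) and (b) of [1, Theorem 3]. We now prove its other two parts, which also make the optimal points in Theorem 2 explicit.

**Theorem 3** ([1, Theorem 3(c), (d)]). *Let $B$ be bipartite for $G$, with $S_k$, $T_k$ and $S$ as above. For a feasible point $z$ of $(P_B)$, the following are equivalent:*

a) *$z$ is a local maximizer of $(P_B)$;*

b) *there are a unit vector $w\in\mathbb R^2$ and vectors $u^k,v^k\in\mathbb R^2$ such that, for every $k$, we have $z^i=u^k$ on $S_k$, $z^j=v^k$ on $T_k$, $u^k+v^k=w/\sqrt{|S|}$, and $v^k=0$ if $|S_k|>|T_k|$;*

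c) *$z$ is a global maximizer of $(P_B)$.*

*Proof.* Under (b), $\sum_iz^i=\sum_k|S_k|(u^k+v^k)=\sqrt{|S|}\,w$, so (c) holds by Lemma 3. Clearly (c) implies (a).

Assume (a). Choose a unit vector $w$ with $\sum_iz^i=\sqrt{f(z)}\,w$; any unit vector will do if $f(z)=0$. The linear function $\ell(y)=w^T\sum_iy^i$ satisfies $\ell\le\sqrt f$, with equality at $z$. Hence $\ell(z)\ge0$, and $z$ is a local maximizer of $\ell$ on the feasible set of $(P_B)$.

Let $\Gamma=\{b\in\mathbb R^2:b\perp w-b\}$. By Thales' theorem, this is the circle with diameter $[0,w]$. Given $b^1,\dots,b^p\in\Gamma$, define $q\in\mathbb R^{2n}$ by

$$q^i=\begin{cases}w-b^k,&i\in S_k,\\ b^k,&i\in T_k,\\ 0,&i\notin B.\end{cases}$$

On $\Gamma$ we have $w^Tb=\|b\|^2$ and $w^T(w-b)=\|w-b\|^2=1-\|b\|^2$. Therefore

$$\ell(q)=\|q\|^2=|S|-\sum_{k=1}^p\big(|S_k|-|T_k|\big)\|b^k\|^2.\tag{6}$$

In particular, whenever $q\neq0$, the point $q/\|q\|$ is feasible and $\ell(q/\|q\|)=\|q\|$.

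We first show that $z$ has this form. Let $W_k=\operatorname{span}\{z^j:j\in T_k\}$. Let $M$ be the linear space of all $y$ that vanish outside $B$ and satisfy $y^i\in W_k^\perp$ on $S_k$ and $y^j\in W_k$ on $T_k$, for every $k$. Then $z\in M$, and every unit vector of $M$ is feasible.

Take $b^k$ to be the orthogonal projection of $w$ onto $W_k$, so that $w-b^k$ is its projection onto $W_k^\perp$. Then $b^k\in\Gamma$, $q\in M$, and $\ell(y)=q^Ty$ for all $y\in M$. Also $q\ne0$: if $q$ vanishes on $S_1$, then $b^1=w$, so $T_1$ is nonempty and $q$ equals $w$ there. Lemma 1 now gives $z=q/\|q\|$.

Suppose that $|S_k|>|T_k|$ and $b^k\ne0$ for some $k$. Slide $b^k$ toward $0$ along a shortest arc of $\Gamma$. Then $\|b^k\|$ strictly decreases, so $\|q\|$ strictly increases by (6). The feasible point $q/\|q\|$ thus moves continuously from $z$ while $\ell$ strictly increases, a contradiction.

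Hence $b^k=0$ whenever $|S_k|>|T_k|$, and (6) gives $\|q\|^2=|S|$. This proves (b), with $u^k=(w-b^k)/\sqrt{|S|}$ and $v^k=b^k/\sqrt{|S|}$. □

**Corollary 1** ([1, Theorem 5]). *If $z$ is a local maximizer of (4), then $B_z$ is bipartite for $G$, $z$ is optimal for $(P_{B_z})$, and $f(z)=|S|$ for every stable set $S$ induced by $z$.*

*Proof.* By Lemma 2, $(P_{B_z})$ is defined, and its feasible set contains $z$ and lies in $\mathcal F$. So $z$ is a local maximizer of $(P_{B_z})$. Apply Theorem 3 and Lemma 3. □

### 3.3. When does the converse hold?

Theorems 1–5 of [1] are now proved. That paper notes that the converse of Corollary 1 fails, and it leaves the classification of the local maximizers of (4) incomplete. Two further conditions complete it.

For $z\in\mathcal F$, let $A$ be the set of isolated vertices of $G_{B_z}$, and put $C=B_z\setminus A$. Let $N$ be the set of vertices outside $C$ that have a neighbor in $C$, and let $H=G-(C\cup N)$. Then $z$ vanishes on $N$, and $A$ is a stable set of $H$. We take $\alpha(H)=0$ if $H$ has no vertices.

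**Theorem 4.** *A point $z\in\mathcal F$ with induced stable set $S$ is a local maximizer of (4) if and only if all of the following hold:*

a) *$f(z)=|S|$;*

b) *for each $m\in N$, the vectors $z^j$ at the neighbors $j$ of $m$ span $\mathbb R^2$;*

c) *$|A|=\alpha(H)$.*

*Proof.* For $D$ bipartite for $G$, write $s(D)$ for the size of a stable set induced by $D$, and put $s(\emptyset)=0$. No edge joins $C$ to $H$, so $s(C\cup D)=s(C)+s(D)$ when $D$ lies in $H$. In particular, $|S|=s(C)+|A|$.

Assume (a)–(c), and let $y\in\mathcal F$ be sufficiently close to $z$. Then $y^i\ne0$ on $C$. For $m\in N$, the vectors $y^j$ at the neighbors of $m$ still span the plane, which forces $y^m=0$. Thus $B_y=C\cup D$ with $D$ in $H$. By (5),

$$f(y)\le s(C)+s(D)\le s(C)+\alpha(H)=f(z).$$

Conversely, let $z$ be a local maximizer. Corollary 1 gives (a), and $z$ has the form in Theorem 3(b) with $B=B_z$. In a component contained in $C$, the vectors $u^k$ and $v^k$ are nonzero and perpendicular, and their sum is a multiple of $w$. So no $z^j$ with $j\in C$ is parallel to $w$.

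If (b) fails at $m$, the vectors at the neighbors of $m$ therefore span a line that does not contain $w$. Choose a unit normal $d$ to that line with $w^Td>0$. Replacing $z^m=0$ by $td$ and normalizing gives a point of $\mathcal F$ with value

$$\frac{|S|+2t\sqrt{|S|}\,w^Td+t^2}{1+t^2}.$$

This exceeds $|S|$ for all small $t>0$, a contradiction.

For (c), let $A'$ be a maximum stable set of $H$, and put $D=A\cup A'$. The pair $(A,D\setminus A)$ is a bipartition of $G_D$, and $z$ vanishes on its second part. Hence $z$ is feasible for $(P_{C\cup D})$, and it is a local maximizer of that problem by Lemma 2. Theorem 3 and Lemma 3 give $f(z)=s(C)+s(D)$, so $|A|=s(D)$. Since $(A',D\setminus A')$ is also a bipartition of $G_D$, we have $s(D)\ge|A'|=\alpha(H)$. As $A$ is stable in $H$, (c) follows. □

## 4. Final remarks

In the proof of Theorem 2, the dimension enters only through Lemma 2. In the plane, orthogonality along the edges of a connected graph of nonzero vectors spreads to all pairs in opposite color classes. This is why any assignment of partners works in Lemma 3, and why no matching in $G$ has to be found. The pentagon example in [1, Section 3.2] shows that both Lemma 2 and Theorem 2 fail in rank three.

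Theorem 4 also accounts for two phenomena observed in [1]. When $C=\emptyset$, it shows that a point supported on a non-maximum stable set is never a local maximizer, which recovers the last assertion of [1, Proposition 1]. When $C\cup N=V$, condition (c) is vacuous, and this is the situation of the nonglobal local maximizer in [1, Appendix B].

## References

1. Burer, S., Monteiro, R.D.C., Zhang, Y.: Maximum stable set formulations and heuristics based on continuous optimization. Math. Program., Ser. A **94**, 137–166 (2002)
2. Knuth, D.E.: The sandwich theorem. Electron. J. Combin. **1**, A1 (1994)
3. Lovász, L.: On the Shannon capacity of a graph. IEEE Trans. Inf. Theory **IT-25**(1), 1–7 (1979)
4. Ray, M., Boddu, N.G., Bharti, K., Kwek, L.-C., Cabello, A.: Graph-theoretic approach to dimension witnessing. arXiv:2007.10746 (2020)
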